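# A short proof of the Isac–Tammer optimality conditions, with a corrected convex case

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the necessary conditions of Isac and Tammer for approximate solutions of vector optimization problems in Banach spaces. The conditions in terms of directional derivatives are proved under the original assumptions: a closed normal ordering cone with non-empty interior, existence of the derivatives, and a closedness condition. They are obtained on the whole Bouligand cone. The subdifferential condition for convex problems is proved for a continuous objective function and a chain complete cone, for instance a Daniell cone. These two assumptions are missing from the original statement, and examples show that it is false if either is omitted.

## 1 Introduction

The purpose of this paper is to simplify the proof of the main theorem of Isac and Tammer [7, Theorem 2]. It concerns approximate solutions of the problem

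$$V-\min f(x)\quad\text{subject to}\quad x\in S. \tag{VP}$$

Throughout, $X$ and $Y$ are real Banach spaces, $S\subseteq X$ is closed and $f:X\to Y$. The order $\le$ on $Y$ is induced by a pointed closed convex cone $K$, and $k^0\in K\setminus\{0\}$ is fixed. We refer to the following assumptions.

- $(A_{cone})$ $K$ is normal and $\operatorname{int}K\ne\emptyset$.
- $(A_{der})$ The directional derivative $Df(x,h)$ of Definition 2 exists for all $x,h\in X$.
- $(A_{cl})$ The set $\{x\in X\mid f(x)+\alpha\|x-u\|k^0\le f(u)\}$ is closed for all $u\in X$ and $\alpha>0$.
- $(A_\varepsilon)$ $\varepsilon>0$, $x_0\in S$, and $f(x_0)\le f(x)+\varepsilon k^0$ for all $x\in S$.

The only earlier proof we know is the one in [7], which builds on work of Staib [11]. It quotes Isac's variational principle [6] and estimates difference quotients in perturbed directions by means of solid neighborhoods and a vector-valued Lipschitz condition. For convex $f$ it continues with a separation in $X\times\mathbb R$, a sum rule, a scalarization rule for vector subdifferentials, and a quoted closedness argument.

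None of these is needed below. We work with the sets in $(A_{cl})$, which are closed and define a transitive relation. These two properties produce the point $x_\varepsilon$, and they also exclude tangent directions of descent. One separation then gives the multiplier. The convex case follows because the derivative in each direction is attained by a subgradient. The proof of Theorem 1 quotes only Zorn's lemma, separation of convex sets, and the theorems of Cantor, Baire, Tychonoff and Alaoglu.

*Remark 1.* We prove assertions (i)–(iii) of [7, Theorem 2] without additional assumptions. In particular, we do not need the Lipschitz condition, which is absent from that statement but enters its proof through [7, Lemma 3]. Assertion (iv) is false as printed. We prove it when $f$ is continuous and $K$ is chain complete. Both conditions hold in the setting proposed in [7, Remark 5], where $f$ is locally Lipschitz and $Y$ is a Daniell lattice.

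Sections 2, 3 and 4 each contain one lemma, on cones, on the variational principle and on derivatives, respectively. Section 5 proves the main theorem and obtains [7, Theorems 3 and 4] from the same argument. Section 6 contains the counterexamples and is not used in any proof. The result on Mordukhovich subdifferentials [7, Theorem 5] is not treated.

## 2 Properties of the ordering cone

We write $K^*$ for the cone of continuous linear functionals that are non-negative on $K$, and likewise $C^*$ for a cone $C\subset X$. The set $K^\#$ consists of the functionals in $K^*$ that are strictly positive on $K\setminus\{0\}$. If $K$ is normal, then $a_n\le y_n\le b_n$ and $a_n,b_n\to0$ imply $y_n\to0$.

The rest of this section is needed only for convex problems.

**Definition 1.** $K$ is **chain complete** if every non-empty totally ordered subset of $Y$ that is bounded below has an infimum.

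*Example 1.* Daniell cones and positive cones of Dedekind complete vector lattices are chain complete by definition. So is $K$ if its order intervals are weakly compact. Indeed, a chain that is bounded below is a decreasing net with a tail in an order interval. It therefore has a weak cluster point, which is its infimum because $K$ is weakly closed.

The next lemma is known. Its method goes back to Fel'dman [5]; see also Borwein [1] and Németh [9].

**Lemma 1.** *Let $K$ be chain complete, let $P:X\to Y$ be sublinear and let $h\in X$. Then there is a linear map $L\le P$ with $Lh=P(h)$.*

*Proof.* For a sublinear map $q:X\to Y$ and $z\in X$ put

$$q_z(v):=\inf_{t\ge0}\big(q(v+tz)-tq(z)\big).$$

The infimum exists, since the expression is non-increasing in $t$ and bounded below by $-q(-v)$. The expression is sublinear in $(v,t)$, so $q_z$ is sublinear. Taking $t=0$ and $t=1$ gives $q_z\le q$ and $q_z(-z)\le-q(z)$.

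Every sublinear $q\le P_h$ satisfies $q(v)\ge-P(-v)$. Thus a chain of such maps has a pointwise infimum, which is again sublinear. By Zorn's lemma there is a minimal sublinear $L\le P_h$.

Minimality gives $L_z=L$, so $L(-z)\le-L(z)\le L(-z)$ for all $z$. Being odd and sublinear, $L$ is linear. Finally, $Lh\le P(h)$ and $L(-h)\le P_h(-h)\le-P(h)$. □

## 3 An Ekeland-type principle

For $u\in X$ put

$$F(u):=\{x\in X\mid f(x)+\sqrt\varepsilon\,\|x-u\|k^0\le f(u)\}.$$

Then $u\in F(u)$, and the triangle inequality gives

$$v\in F(u)\ \Longrightarrow\ F(v)\subset F(u). \tag{1}$$

The following is the usual nested-set argument for Ekeland's principle, as in Dancs, Hegedüs and Medvegyev [4]. For its use with a linear functional on $Y$, compare Qiu [10, Corollary 3.5].

**Lemma 2.** *Assume $(A_{cl})$ and $(A_\varepsilon)$. Then there is $x_\varepsilon\in S$ with $f(x_\varepsilon)\le f(x_0)$, $\|x_\varepsilon-x_0\|\le\sqrt\varepsilon$ and $S\cap F(x_\varepsilon)=\{x_\varepsilon\}$.*

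*Proof.* Separating $-k^0$ from $K$ gives $z^*\in K^*$ with $z^*(k^0)=1$. The function $g:=z^*\circ f$ satisfies $g\ge g(x_0)-\varepsilon$ on $S$, and

$$\sqrt\varepsilon\,\|x-u\|\le g(u)-g(x)\qquad\forall x\in F(u). \tag{2}$$

Starting from $x_0$, put $S_n:=S\cap F(x_n)$ and choose $x_{n+1}\in S_n$ with $g(x_{n+1})\le\inf_{S_n}g+2^{-n}$. The closed sets $S_n$ decrease by (1). By (2), $S_{n+1}$ lies within distance $2^{-n}/\sqrt\varepsilon$ of $x_{n+1}$.

Hence $\bigcap_nS_n$ is a single point $x_\varepsilon$. By (1), this intersection contains $S\cap F(x_\varepsilon)$. The two inequalities follow from $x_\varepsilon\in S\cap F(x_0)$ and (2). □

## 4 Derivatives of vector-valued functions

Write $\Delta(u,t,h):=(f(u+th)-f(u))/t$ for $t>0$.

**Definition 2** ([11], [7]). The **directional derivative** of $f$ is

$$Df(x,h):=\lim_{\delta\downarrow0}s_\delta(h),\qquad s_\delta(h):=\sup\{\Delta(u,t,h)\mid\|u-x\|<\delta,\ 0<t<\delta\}.$$

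It exists if the suprema exist in $Y$ for small $\delta$ and converge in norm.

If $f$ is strictly differentiable at $x$, its strict derivative $D_Sf(x)$ is continuous and linear, and $\Delta(u,t,h)\to D_Sf(x)h$ as $u\to x$, $t\downarrow0$.

**Definition 3.** The **Bouligand cone** $T(S,x)$ consists of all $h$ for which there are $t_n\downarrow0$ and $h_n\to h$ with $x+t_nh_n\in S$.

Clarke's tangent cone $\mathscr T(S,x)$, which is used in [7], is a convex subcone of $T(S,x)$; see [3, Section 2.4].

**Definition 4.** For convex $f$, the **subdifferential** $\partial f(x)$ is the set of continuous linear maps $L:X\to Y$ with $Lh\le f(x+h)-f(x)$ for all $h\in X$.

**Lemma 3.** *Let $P=Df(x,\cdot)$ exist on $X$.*

*(a) $P$ is sublinear.*

*(b) If $y-P(h)\in\operatorname{int}K$, then $\Delta(u,t,h)\le y$ for all $u$ near $x$ and all small $t>0$.*

*(c) If $f$ is convex and continuous and $\operatorname{int}K\ne\emptyset$, then $P(h)\le f(x+h)-f(x)$.*

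*Proof.* (a) For $\lambda>0$ we have

$$\Delta(u,t,h+v)=\Delta(u+tv,t,h)+\Delta(u,t,v),\qquad\Delta(u,t,\lambda h)=\lambda\Delta(u,\lambda t,h).$$

Hence $s_\delta(h+v)\le s_{(1+\|v\|)\delta}(h)+s_\delta(v)$ and $s_\delta(\lambda h)\le\lambda s_{(1+\lambda)\delta}(h)$. Let $\delta\downarrow0$. Using $1/\lambda$ as well as $\lambda$ gives $P(\lambda h)=\lambda P(h)$.

(b) We have $s_\delta(h)\le y$ for small $\delta$.

(c) Let $e\in\operatorname{int}K$. For $t\le1$ and $u$ near $x$,

$$\Delta(u,t,h)\le f(u+h)-f(u)\le f(x+h)-f(x)+e.$$

So $P(h)$ has the same upper bound. Let $e\to0$. □

## 5 Necessary optimality conditions based on directional derivatives

Let $B_{X^*}$ denote the closed unit ball of $X^*$.

**Theorem 1.** *Assume $(A_{cone})$, $(A_{der})$, $(A_{cl})$ and $(A_\varepsilon)$. Then there is $x_\varepsilon\in S$ with $f(x_\varepsilon)\le f(x_0)$ and the following properties.*

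*(i) $\|x_\varepsilon-x_0\|\le\sqrt\varepsilon$.*

*(ii) $Df(x_\varepsilon,h)\notin-\sqrt\varepsilon\,\|h\|k^0-\operatorname{int}K$ for all $h\in T(S,x_\varepsilon)$.*

*(iii) For every convex cone $C\subset T(S,x_\varepsilon)$ there is $y^*\in K^*\setminus\{0\}$ with*

$$y^*(Df(x_\varepsilon,h))\ge-\sqrt\varepsilon\,y^*(k^0)\|h\|\qquad\forall h\in C.$$

*(iv) Let $S=X$ and let $f$ be convex and continuous. If $K$ is chain complete, there is $y^*\in K^*\setminus\{0\}$ such that, for every convex cone $C\subset X$,*

$$0\in\overline{y^*\circ\partial f(x_\varepsilon)}^{\,w^*}-C^*+\sqrt\varepsilon\,y^*(k^0)B_{X^*}.$$

*If the order intervals of $Y$ are weakly compact, this holds without the closure.*

*Proof.* Take $x_\varepsilon$ from Lemma 2. This gives $f(x_\varepsilon)\le f(x_0)$ and (i). By Lemma 3(a), the map

$$p(h):=Df(x_\varepsilon,h)+\sqrt\varepsilon\,\|h\|k^0$$

is sublinear.

(ii) Put $H:=\{v\in X\mid p(v)\in-\operatorname{int}K\}$. Then $0\notin H$. By Lemma 3(b), every $v\in H$ satisfies

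$$u+tv\in F(u)\quad\text{for all $u$ near $x_\varepsilon$ and all small $t>0$.} \tag{3}$$

In particular, $H$ is covered by the closed sets

$$E_m:=\{w\in X\mid x_\varepsilon+tw\in F(x_\varepsilon)\ \ \forall t\in(0,1/m)\},\qquad m\ge1.$$

Suppose that $h\in H\cap T(S,x_\varepsilon)$. Since $p(h+sw)\le p(h)+sp(w)$ for $s>0$, every $w\in X$ satisfies $h+sw\in H$ for small $s>0$. Thus $X=\bigcup_{l,m\ge1}l(E_m-h)$. By Baire's theorem some $E_m$ has an interior point $w$. Fix $s>0$ with $v:=h-sw\in H$.

Take $t_n\downarrow0$ and $h_n\to h$ with $x_\varepsilon+t_nh_n\in S$. Write $h_n=v+sw_n$, so that $w_n\to w$. The points $u_n:=x_\varepsilon+t_nsw_n$ tend to $x_\varepsilon$, and they lie in $F(x_\varepsilon)$ for large $n$. By (3) and (1),

$$x_\varepsilon+t_nh_n=u_n+t_nv\in F(u_n)\subset F(x_\varepsilon)$$

for large $n$. Lemma 2 now forces $h_n=0$. Hence $h=0$, a contradiction.

(iii) The set $p(C)+K$ is convex, and by (ii) it does not meet the open convex cone $-\operatorname{int}K$. Separation gives $y^*\ne0$ that is non-positive on $-K$ and non-negative on $p(C)+K$. This is (iii).

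(iv) Take $y^*$ from (iii) for the cone $X$. Since $0\in C^*$, it suffices to show that the convex weak\* closed set

$$A:=\overline{y^*\circ\partial f(x_\varepsilon)}^{\,w^*}+\sqrt\varepsilon\,y^*(k^0)B_{X^*}$$

contains $0$. Given $h\in X$, Lemma 1 provides a linear $L\le Df(x_\varepsilon,\cdot)$ with $Lh=Df(x_\varepsilon,h)$. By Lemma 3(c),

$$f(x_\varepsilon)-f(x_\varepsilon-v)\le Lv\le f(x_\varepsilon+v)-f(x_\varepsilon)\qquad\forall v\in X. \tag{4}$$

By normality, every linear map satisfying (4) is continuous, so $L\in\partial f(x_\varepsilon)$. Therefore $A\ne\emptyset$ and $\sup_{x^*\in A}x^*(h)\ge y^*(p(h))\ge0$. No $h\in X$ strictly separates $0$ from $A$, and so $0\in A$.

If the order intervals are weakly compact, then $K$ is chain complete by Example 1. Moreover, $\partial f(x_\varepsilon)$ is the set of linear maps in the product of the intervals (4). By Tychonoff's theorem it is compact for pointwise weak convergence. Its image $y^*\circ\partial f(x_\varepsilon)$ is then weak\* compact, so the closure can be dropped. □

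*Remark 2.* The splitting $h=v+sw$ is modeled on the proof of Rockafellar's theorem on hypertangents [3, Theorem 2.4.8]. For Baire category methods in the study of directionally Lipschitzian maps, see Borwein and Strojwas [2].

*Remark 3.* If $f$ is Lipschitz near $x_\varepsilon$, Baire's theorem is unnecessary. In that case $\Delta(x_\varepsilon,t_n,h_n)-\Delta(x_\varepsilon,t_n,h)\to0$, so $h\in H$ directly gives $x_\varepsilon+t_nh_n\in F(x_\varepsilon)$ for large $n$.

The same proof yields [7, Theorems 3 and 4], without a nonlinear scalarizing functional or a chain rule. Here $\operatorname{int}K$ may be empty.

**Theorem 2.** *Let $f$ be strictly differentiable on $X$, and let $B\subset Y$ be a closed normal convex cone with $K\setminus\{0\}\subset\operatorname{int}B$. Assume $(A_{cl})$ and $(A_\varepsilon)$ for the order $\le_B$. Then there are $x_\varepsilon\in S$ and $y^*\in K^\#$ with $y^*(k^0)=1$, $f(x_\varepsilon)\le_Bf(x_0)$, $\|x_\varepsilon-x_0\|\le\sqrt\varepsilon$ and*

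$$y^*(D_Sf(x_\varepsilon)h)\ge-\sqrt\varepsilon\,\|h\|\qquad\forall h\in\mathscr T(S,x_\varepsilon).$$

*If $S=X$, then $\|y^*\circ D_Sf(x_\varepsilon)\|\le\sqrt\varepsilon$.*

*Proof.* The proof of Theorem 1(i)–(iii) uses the derivative only through properties (a) and (b) of Lemma 3, and the strict derivative has both. Apply that proof with the ordering cone $B$ and with $C=\mathscr T(S,x_\varepsilon)$. The resulting $y^*\in B^*\setminus\{0\}$ is strictly positive on $\operatorname{int}B$. So $y^*\in K^\#$, and we may normalize $y^*(k^0)=1$. For $S=X$, use both $h$ and $-h$. □

## 6 The assumptions in the convex case

Both examples below satisfy every assumption stated in [7, Theorem 2(iv)]. In each of them $\partial f(x_\varepsilon)$ is empty for every possible choice of $x_\varepsilon$, so the conclusion fails. As specified in that theorem, $\partial$ is the usual convex subdifferential.

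*Example 2 (Continuity cannot be omitted).* Let $X=S$ be infinite dimensional and let $\ell$ be a discontinuous linear functional on $X$. Take $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $k^0=(1,1)$ and

$$f(x):=\big(\psi(\ell(x)),\,\psi(-\ell(x))\big),\qquad\psi(s):=\log(1+e^s).$$

Then $f$ is convex, and $(A_\varepsilon)$ holds with $x_0=0$ and $\varepsilon=1$. The inequality $f(x)\le f(u)$ forces $\ell(x)=\ell(u)$, so the sets in $(A_{cl})$ are singletons. Since $\ell$ maps every ball onto $\mathbb R$, we have $s_\delta(h)=(\ell(h)^+,\ell(h)^-)$ for all $x$ and $\delta$. Thus $(A_{der})$ holds.

The first component of any $L\in\partial f(x)$ would equal $\psi'(\ell(x))\,\ell$, which is discontinuous. Hence $\partial f(x)=\emptyset$ for every $x$.

Continuous sublinear operators without subgradients are known from Linke [8]. The additional point in the next example is that $(A_{der})$ holds everywhere.

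*Example 3 (Chain completeness cannot be omitted, even if $Y$ is a Banach lattice and $f$ is locally Lipschitz).*

**The spaces.** Let $\Gamma$ be an uncountable set disjoint from $\mathbb N=\{1,2,\dots\}$. Put

$$X=S=l^1\big((\mathbb N\cup\Gamma)\times\{0,1,2,3\}\big),$$

with unit vectors $e_{\gamma j}$. We call $(x_{\gamma0},\dots,x_{\gamma3})$ the block $\gamma$ of $x$, and we write $m_\gamma(x):=\max_{1\le j\le3}x_{\gamma j}$.

Let $Y$ consist of the bounded real functions $y$ on $Q:=\mathbb N\times\Gamma\times\{1,2,3\}$ with these two properties:

- (Y1) for all but countably many $\alpha$, we have $y(n,\alpha,i)=y(n,\alpha,j)$ for all $n,i,j$;
- (Y2) for all $\alpha,i,j$, we have $y(n,\alpha,i)-y(n,\alpha,j)\to0$ as $n\to\infty$.

This is a closed vector sublattice of $l^\infty(Q)$. Its positive cone $K$ is normal and has the interior point $k^0:=1$.

**The function.** Choose a convex $C^2$ function $\varphi$ with $\varphi(t)=0$ for $t\le1$ and $\varphi(t)=t-2$ for $t\ge3$. Put $\varphi_n(t):=\varphi(nt)/n$. Then $0\le\varphi_n'\le1$, and $t-2/n\le\varphi_n(t)\le t$ for $t\ge0$. For $q=(n,\alpha,j)\in Q$ define

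$$\begin{aligned}
d_q(x)&:=m_\alpha(x)-x_{\alpha j}+|x_{n0}|+\|x\|^2,\\
g_q(x)&:=m_n(x)+x_{\alpha j}+\|x\|^2+\varphi_n(d_q(x)),\\
f_q(x)&:=\max\{g_q(x),\ m_\alpha(x)+x_{nj}\}.
\end{aligned}$$

The functions $f_q$ are convex, vanish at $0$, and are Lipschitz on bounded sets uniformly in $q$. The bounds on $\varphi_n$ give

$$G-2/n\le g_q(x)\le f_q(x)\le G,\qquad G:=m_n(x)+m_\alpha(x)+|x_{n0}|+2\|x\|^2, \tag{5}$$

$$f_q(x)=g_q(x)\quad\text{if}\quad\|x\|^2\ge1/n\quad\text{or}\quad\|x\|^2\ge m_\alpha(x)-x_{\alpha j}. \tag{6}$$

Put $f(x):=(f_q(x))_{q\in Q}$. It satisfies (Y2) by (5). It satisfies (Y1) by (6), because all but countably many blocks of $x$ vanish. So $f:X\to Y$ is convex and locally Lipschitz, and $(A_{cl})$ holds.

Next,

$$f_q(x)\ge m_n(x)+x_{\alpha j}+\|x\|^2\ge\|x\|^2-\|x\|\ge-\tfrac14 .$$

Hence $(A_\varepsilon)$ holds with $x_0=0$ and $\varepsilon=1/4$. The first inequality also gives $\sup_qf_q(x)\ge\|x\|^2$. Thus $f(x_\varepsilon)\le f(x_0)$ forces $x_\varepsilon=0$.

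**Existence of the suprema.** Fix $x,h\in X$. By convexity, the pointwise supremum of the quotients in Definition 2 is

$$\sigma_\delta(q)=\delta^{-1}\sup_{\|u-x\|\le\delta}\big(f_q(u+\delta h)-f_q(u)\big).$$

It is bounded, and it satisfies (Y2) by (5). To check (Y1), consider any $\alpha\in\Gamma$ whose block vanishes in both $x$ and $h$.

Suppose $x\ne0$. Every $z$ in a neighborhood of $x$ independent of $q$ satisfies $m_\alpha(z)-z_{\alpha j}\le\|z-x\|\le\|z\|^2$. For small $\delta$, (6) therefore lets us replace $f_q$ by $g_q$. Permutations of the coordinates $(\alpha,1),(\alpha,2),(\alpha,3)$ are isometries that fix $x$ and $h$ and permute the functions $g_{(n,\alpha,j)}$. So $\sigma_\delta(n,\alpha,j)$ does not depend on $j$.

Suppose $x=0$. Put $\bar u:=\pm\delta e_{n0}$, with the sign chosen so that $\bar u_{n0}h_{n0}\ge0$. On the ball $\|u\|\le\delta$, the point $\bar u$ maximizes $d_q(u)$. It also maximizes the increments of $m_n$, $\|\cdot\|^2$ and $d_q$ from $u$ to $u+\delta h$, and the last two maxima are non-negative. Since $\varphi_n$ is convex and non-decreasing, $\bar u$ maximizes the increment of $g_q$.

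That maximum is at least $\delta m_n(h)$, and hence at least the increment $\delta h_{nj}$ of the second term in $f_q$. By (6), $f_q=g_q$ at $\bar u$ and at $\bar u+\delta h$. So the supremum defining $\sigma_\delta(q)$ is attained at $\bar u$, and again it does not depend on $j$.

In both cases $\sigma_\delta\in Y$ for small $\delta$, and thus $s_\delta(h)=\sigma_\delta$.

**Convergence of the suprema.** Let $f_q'(x,h)$ be the ordinary one-sided derivative. With a Lipschitz constant $M$ independent of $q$,

$$f_q'(x,h)\le\sigma_\delta(q)\le\frac{f_q(x+th)-f_q(x)}{t}+\frac{2M\delta}{t}\qquad(0<\delta\le t\le1).$$

It suffices to show that these quotients converge uniformly in $q$ as $t\downarrow0$. By the Lipschitz bound we may assume that $h$ has finite support. Then the norm, all $m_\gamma$ and the absolute values of all coordinates are affine along $x+th$ on a common interval $[0,t_0]$, with slopes bounded by $\|h\|$.

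If $x\ne0$, shrink $t_0$ so that $\|x+th\|\ge\|x\|/2$ on this interval. By (6), $f_q=g_q$ on the segment for all but finitely many $q$. For all but finitely many $n$, the function $\varphi_n$ is affine on $[\|x\|^2/4,\infty)$, which contains the values of $d_q$ on the segment. The functions $t\mapsto g_q(x+th)$ therefore have uniformly bounded second derivatives. This gives uniform convergence.

If $x=0$, put

$$\pi_q(h):=\max\{m_n(h)+h_{\alpha j},\ m_\alpha(h)+h_{nj}\}.$$

For small $t$ and all $q$ we have

$$t\pi_q(h)\le f_q(th)\le t\pi_q(h)+2t^2\|h\|^2 .$$

The lower bound is immediate. The upper bound follows from (5) when the block $n$ of $h$ vanishes. For the finitely many other $n$, it holds because $\varphi_n(d_q(th))=0$ once $t\|h\|+t^2\|h\|^2\le1/n$. This completes the proof of $(A_{der})$.

**Absence of subgradients.** Suppose $L\in\partial f(0)$. Then $(Lh)(q)\le\pi_q(h)$ for all finitely supported $h$. Taking $h=-e_{nj}-e_{\alpha j}$ gives

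$$(Le_{nj})(n,\alpha,j)+(Le_{\alpha j})(n,\alpha,j)\ge1\qquad(j=1,2,3). \tag{7}$$

Taking $h=e_{\gamma1}+e_{\gamma2}+e_{\gamma3}$ gives

$$\sum_{j=1}^3(Le_{\gamma j})(n,\alpha,1)\le1\qquad(\gamma=n,\alpha). \tag{8}$$

Choose $\alpha$ outside the exceptional sets in (Y1) of the countably many elements $Le_{nj}$. In (7) we may then replace the argument $(n,\alpha,j)$ by $(n,\alpha,1)$. This leaves the first term unchanged, and by (Y2) it changes the second by $o(1)$ as $n\to\infty$. Summing over $j$ and using (8) gives $3\le2+o(1)$, a contradiction. Hence $\partial f(0)=\emptyset$.
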